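\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PQ}{\mathcal P_Q}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Frank-Wolfe-Thresholding for Robust Matrix Recovery:}\\
A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe-Thresholding (FW-T) method of Mu, Zhang, Wright and Goldfarb separates a low-rank matrix from sparse errors using one leading singular pair per iteration. Their main theorem is an $O(1/k)$ bound whose constant is essentially independent of the a priori radii used by the method. We give a short proof based on the optimality condition of the line search. It needs no step size and no bound on the iterates, and it yields a smaller constant that depends only on the solution. The theorem requires one correction. Its original proof uses a line search that includes the origin, while the printed algorithm omits the origin. We prove the full bound for the former search. For the printed search, we prove one of the two estimates in the bound and give a counterexample to the other.
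\end{abstract}

\section{Introduction}\label{sec:intro}
Let $M\in\mathbb R^{m\times n}$ be the sum of a low-rank matrix, a sparse matrix and noise, observed through the orthogonal projection $\PQ$ onto a subspace $Q$. Compressive principal component pursuit \cite{WGMM} estimates the first two summands by solving
\begin{equation}\label{eq:cpcp}
\min_{L,S}\; f(L,S)\doteq\tfrac12\|\PQ[L+S-M]\|_F^2+\lambda_L\|L\|_*+\lambda_S\|S\|_1 ,
\end{equation}
where $\lambda_L,\lambda_S>0$. The FW-T method \cite{MZWG} alternates Frank-Wolfe steps \cite{FW} with soft thresholding of $S$. To make the domain compact, it starts from the radii $U_L^0=f(0,0)/\lambda_L$ and $U_S^0=f(0,0)/\lambda_S$, which can be very large. {\em Why should these radii not govern its speed?}

Fix a solution $(L^\star,S^\star)$, and put $t_L^\star=\|L^\star\|_*$ and $t_S^\star=\|S^\star\|_1$. Let $r_L^\star$ and $r_S^\star$ be the maxima of $\|L\|_F$ and $\|S\|_F$ over the level set $\{f\le f(0,0)\}$. The main theorem of \cite{MZWG}, Theorem 4.5 there, states that the objective error $\Delta_k$ of the $k$-th iterate satisfies
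\begin{equation}\label{eq:target}
\Delta_k\le\frac{\min\big\{4(t_L^\star+r_L^\star)^2+4(t_S^\star+r_S^\star)^2,\;\;16(U_L^0)^2+16(U_S^0)^2\big\}}{k+2}.
\end{equation}

The closest earlier result is \cite[Theorem 3]{HJN}, on which the proof in \cite{MZWG} is modeled. In that argument one rescales the Frank-Wolfe vertex and compares the line search with a step of length $2/(k+2)$ toward the rescaled point. One then bounds the curvature term by confining the iterates to a level set, and finishes by induction. The second entry of the minimum needs a second pass. Related analyses appear in \cite{Jaggi,YZS,GKS}; in particular, \cite{GKS} splits the curvature term around the solution. Bounds that involve only the norm of a comparator are known for $\ell_1$-penalized greedy least squares \cite{HCB}.

We keep the rescaled vertex of \cite{HJN} and the descent property of thresholding from \cite{MZWG}. The step size, the curvature estimate and the confinement of the iterates are replaced by one chain of inequalities at the \emph{new} point (Lemma \ref{lem:key}). This chain involves only the distance from the rescaled vertex to the solution, and it gives
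\begin{equation}\label{eq:new}
\Delta_k\le\frac{2\big(t_L^\star+t_S^\star+2\|\PQ[L^\star+S^\star]\|_F\big)^2}{k+16}\le\frac{18\,(t_L^\star+t_S^\star)^2}{k+16}.
\end{equation}
The first of these bounds implies \eqref{eq:target}. The use of optimality conditions to analyze exact searches is familiar, e.g., from \cite{DT}, and the scalar recurrence we reach is of the type treated in \cite{Beck}.

One point must be made clear at the outset. In each block, the printed algorithm \cite[Algorithm 6]{MZWG} searches the \emph{segment} between the iterate and the vertex. The proof of \eqref{eq:target} in \cite{MZWG} asserts that the step toward the rescaled vertex is feasible for this search. In general, that step lies only in the \emph{triangle} spanned by the iterate, the vertex and the origin, which is the set searched in \cite{HJN}. The difference matters: {\em for the segment search, \eqref{eq:target} is false.} We therefore prove \eqref{eq:target} and \eqref{eq:new} for the triangle search. The same proof gives the second entry of the minimum for the segment search. We know of no earlier report of this discrepancy.

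Section \ref{sec:prelim} states the method and the line search lemma. Section \ref{sec:conv} contains the convergence proof, which is complete at Corollary \ref{cor:target}. Section \ref{sec:counter} gives the counterexample, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the operator norm, dual to the nuclear norm $\|\cdot\|_*$, and $\|\cdot\|_\infty$ for the entrywise maximum, dual to $\|\cdot\|_1$. The soft-thresholded matrix $\mathcal T_\lambda[Z]$ is the minimizer of $\frac12\|X-Z\|_F^2+\lambda\|X\|_1$ over $X$.

\subsection{FW-T method}
A point $x=(x_L,x_S)$ consists of two blocks, $x_L=(L,t_L)$ and $x_S=(S,t_S)$. Put $\A x=\PQ[L+S]$. Problem \eqref{eq:cpcp} is equivalent to minimizing
\[
g(x)\doteq\tfrac12\|\A x-\PQ[M]\|_F^2+\lambda_Lt_L+\lambda_St_S
\quad\text{over}\quad \K\doteq\{x:\|L\|_*\le t_L,\ \|S\|_1\le t_S\}.
\]
Let $x^\star=((L^\star,t_L^\star),(S^\star,t_S^\star))$, $g^\star=g(x^\star)$ and $\Delta_k=g(x^k)-g^\star$. Starting at $x^0=0$, iteration $k$ of FW-T proceeds as follows.

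\paragraph{Oracles.} Let $R^k=\PQ[L^k+S^k-M]$. Choose a rank-one $D_L^k$ and a one-sparse $D_S^k$, both of unit Frobenius norm, with $\ip{R^k}{D_L^k}=-\|R^k\|$ and $\ip{R^k}{D_S^k}=-\|R^k\|_\infty$. Set
\[
a_L^k=\begin{cases}(D_L^k,1)&\text{if }\|R^k\|>\lambda_L,\\0&\text{otherwise,}\end{cases}
\qquad
a_S^k=\begin{cases}(D_S^k,1)&\text{if }\|R^k\|_\infty>\lambda_S,\\0&\text{otherwise.}\end{cases}
\]
The vertex is $v^k=(U_L^ka_L^k,\,U_S^ka_S^k)$, where $U_L^k=g(x^k)/\lambda_L$ and $U_S^k=g(x^k)/\lambda_S$.

\paragraph{Line search.} Let $x^{k+\frac12}$ minimize $g$ over one of the following subsets of $\K$:
\begin{align*}
\C^k&=\conv\{x_L^k,v_L^k\}\times\conv\{x_S^k,v_S^k\}&&\text{(segment search)},\\
\C^k&=\conv\{0,x_L^k,v_L^k\}\times\conv\{0,x_S^k,v_S^k\}&&\text{(triangle search)}.
\end{align*}

\paragraph{Thresholding.} With $R^{k+\frac12}=\PQ[L^{k+\frac12}+S^{k+\frac12}-M]$, set
\[
x_L^{k+1}=x_L^{k+\frac12},\qquad S^{k+1}=\mathcal T_{\lambda_S}\big[S^{k+\frac12}-R^{k+\frac12}\big],\qquad t_S^{k+1}=\|S^{k+1}\|_1 .
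\]

\subsection{Exact line search}
The function $g$ is quadratic with Hessian $\A^*\A$. Put $\rho\doteq\|\A x^\star\|_F$. Since $\K$ is a cone, the function $s\mapsto g(sx^\star)$ on $s\ge0$ is minimal at $s=1$, so it equals $g^\star+\frac12\rho^2(s-1)^2$. Taking $s=0$ and $s=2$ gives
\begin{equation}\label{eq:ray}
\Delta_0=\tfrac12\rho^2,\qquad g(2x^\star)=g(0).
\end{equation}

\begin{lemma}\label{lem:key}
Let $y$ minimize $g$ over a convex set $\C\subseteq\K$. If $x,w\in\C$ and $\ip{\nabla g(x)}{w-x^\star}\le0$, then
\[
(g(y)-g^\star)^2\le2\,\|\A(w-x^\star)\|_F^2\,\big(g(x)-g(y)\big).
\]
\end{lemma}
\begin{proof}
Optimality of $y$ means that $\ip{\nabla g(y)}{z-y}\ge0$ for all $z\in\C$. Using convexity, then $z=w$, then the hypothesis,
\begin{align*}
0\le g(y)-g^\star&\le\ip{\nabla g(y)}{y-x^\star}\le\ip{\nabla g(y)}{w-x^\star}\\
&\le\ip{\nabla g(y)-\nabla g(x)}{w-x^\star}=\ip{\A(y-x)}{\A(w-x^\star)}.
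\end{align*}
Using $z=x$, we get $g(x)-g(y)=\ip{\nabla g(y)}{x-y}+\frac12\|\A(y-x)\|_F^2\ge\frac12\|\A(y-x)\|_F^2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Convergence of FW-T for Penalized Problem}\label{sec:conv}
\subsection{Primal convergence}
\begin{lemma}\label{lem:descent}
For either search, $g(x^{k+1})\le g(x^{k+\frac12})\le g(x^k)$.
\end{lemma}
\begin{proof}
The second inequality holds because $x^k\in\C^k$. For the first, drop the superscript $k+\frac12$. We have $R^{k+1}=\PQ[S^{k+1}-S+R]$, so the definition of $\mathcal T_{\lambda_S}$ gives
\[
\tfrac12\|R^{k+1}\|_F^2+\lambda_St_S^{k+1}\le\tfrac12\|S^{k+1}-(S-R)\|_F^2+\lambda_S\|S^{k+1}\|_1\le\tfrac12\|R\|_F^2+\lambda_S\|S\|_1 .
\]
Finally, $\|S\|_1\le t_S$, and $t_L$ is unchanged.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\tau=t_L^\star+t_S^\star$ for the triangle search, and $\tau=U_L^0+U_S^0$ for the segment search. Then for all $k\ge0$,
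\[
\Delta_k\le\frac{2(\tau+2\rho)^2}{k+16}.
\]
\end{theorem}
\begin{proof}
Since $\lambda_Lt_L^\star\le g^\star\le g(x^k)\le g(0)$, we have $t_L^\star\le U_L^k\le U_L^0$, and likewise for $S$. Let $w=(\theta_La_L^k,\,\theta_Sa_S^k)$, where $(\theta_L,\theta_S)$ is $(t_L^\star,t_S^\star)$ for the triangle search and $(U_L^k,U_S^k)$ for the segment search. Then $w\in\C^k$ and $\|\A w\|_F\le\tau$. The $L$-block of $\nabla g(x^k)$ is $(R^k,\lambda_L)$, and
\begin{equation}\label{eq:oracle}
\ip{(R^k,\lambda_L)}{w_L}=\theta_L\min\{0,\lambda_L-\|R^k\|\}\le t_L^\star(\lambda_L-\|R^k\|)\le\ip{(R^k,\lambda_L)}{x_L^\star}.
\end{equation}
The same holds in the $S$-block, so $\ip{\nabla g(x^k)}{w-x^\star}\le0$. Lemma \ref{lem:key} with $x=x^k$ and $y=x^{k+\frac12}$, combined with Lemma \ref{lem:descent}, yields
\[
\Delta_{k+1}^2\le2(\tau+\rho)^2(\Delta_k-\Delta_{k+1}).
\]
Add $\Delta_{k+1}(\Delta_k-\Delta_{k+1})$ to both sides, and use $\Delta_{k+1}\le\Delta_0=\frac12\rho^2$ on the right. With $C=2(\tau+2\rho)^2$, this gives
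\begin{equation}\label{eq:rec}
\Delta_k\Delta_{k+1}\le C(\Delta_k-\Delta_{k+1}).
\end{equation}
Thus, as long as the errors are positive, $1/\Delta_k$ grows by at least $1/C$ per iteration. It starts at $2/\rho^2\ge16/C$, so $1/\Delta_k\ge(k+16)/C$.
\end{proof}

Since $\rho\le t_L^\star+t_S^\star$, this proves \eqref{eq:new}. It also gives both constants of \cite{MZWG}.

\begin{corollary}\label{cor:target}
With the triangle search, \eqref{eq:target} holds for all $k\ge0$. With the segment search, $\Delta_k\le16\big((U_L^0)^2+(U_S^0)^2\big)/(k+2)$ for all $k\ge0$.
\end{corollary}
\begin{proof}
By \eqref{eq:ray}, $f(2L^\star,2S^\star)=f(0,0)$. Hence $2\|L^\star\|_F\le r_L^\star$ and $2\|L^\star\|_F\le2t_L^\star\le U_L^0$, and likewise for $S$. As $\rho\le\|L^\star\|_F+\|S^\star\|_F$, we obtain $\tau+2\rho\le2U_L^0+2U_S^0$ for both searches, and $\tau+2\rho\le(t_L^\star+r_L^\star)+(t_S^\star+r_S^\star)$ for the triangle search. Now use $2(a+b)^2\le4a^2+4b^2$.
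\end{proof}

\begin{remark}
The gain over \eqref{eq:target} can be arbitrarily large. Let $\PQ[M]\ne0$ and $\lambda_L=\lambda_S=\lambda\to0$. Comparison with $f(M,0)$ gives $t_L^\star+t_S^\star\le\|M\|_*$ and $\Delta_0\to f(0,0)>0$, so the numerators in \eqref{eq:new} stay bounded. On the other hand, moving an amount $\pm\Delta_0/(2\lambda)$ from one entry of $S^\star$ to the same entry of $L^\star$ stays in the level set. Hence $r_L^\star\ge\Delta_0/(2\lambda)$, and the numerator in \eqref{eq:target} grows like $\lambda^{-2}$.
\end{remark}

When individual entries are observed, thresholding also removes $\|S^\star\|_1$ from the bound.

\begin{corollary}\label{cor:entries}
Let $Q$ consist of the matrices supported on an index set $\Omega$. With the triangle search, $\Delta_k\le2(t_L^\star+2\rho)^2/(k+15)$ for all $k\ge1$.
\end{corollary}
\begin{proof}
For $k\ge1$, $S^k$ agrees with $\mathcal T_{\lambda_S}[M-L^k]$ on $\Omega$. Hence $\|R^k\|_\infty\le\lambda_S$ and $a_S^k=0$. So $\|\A w\|_F\le t_L^\star$, and \eqref{eq:rec} holds with $\tau=t_L^\star$ for $k\ge1$. Start the telescoping from $\Delta_1\le\frac12\rho^2$.
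\end{proof}

\subsection{Duality gap and norm constrained problem}
For completeness, we also derive the two companion guarantees, Theorems 3.3 and 4.6 of \cite{MZWG}. They are unaffected by the correction and are not needed above. The argument is the usual weighted telescoping (cf.\ \cite{FG}).

The first concerns FW-P, which minimizes the quadratic loss over $\|L\|_*\le\tau_L$, $\|S\|_1\le\tau_S$. It takes a Frank-Wolfe step of length $\gamma_k=2/(k+2)$ toward a vertex $v^k$ of this set, and then replaces $S$ by the projection of $S-R$ onto the $\ell_1$ ball. The projection does not increase the loss, by the proof of Lemma \ref{lem:descent} with the indicator of the ball as penalty.

\begin{proposition}
Let $E=4(\tau_L^2+\tau_S^2)$ for FW-P, and $E=4((U_L^0)^2+(U_S^0)^2)$ for FW-T with either search. Let $\Delta_k$ be the objective error, and let $d_k$ be the inner product of the gradient at $x^k$ with $x^k-v^k$. Then $\Delta_k\le d_k$, and for $k,K\ge1$,
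\[
\Delta_k\le\frac{4E}{k+2},\qquad \min_{1\le k\le K}d_k\le\frac{12E}{K+2}.
\]
\end{proposition}
\begin{proof}
Convexity and the choice of $v^k$ give $\Delta_k\le d_k$; for FW-T, use \eqref{eq:oracle} with $w=v^k$. Both $\|\A x^k\|_F$ and $\|\A v^k\|_F$ are at most the sum of the two radii, so $\frac12\|\A(v^k-x^k)\|_F^2\le E$. Both methods do at least as well as the step $\gamma_k$, whence $\Delta_{k+1}\le\Delta_k-\gamma_kd_k+\gamma_k^2E$. For $b_k=(k+1)^2\Delta_k$, this reads
\[
b_{k+1}\le b_k+(2k+3)\Delta_k-2(k+2)d_k+4E\le b_k-\Delta_k+4E .
\]
Since $b_0=\Delta_0$, we get $b_k\le4Ek$ for $k\ge1$, which implies the first bound. In particular $(2k+3)\Delta_k\le8E$. Summing the left inequality over $1\le k\le K$ now gives $K(K+5)\min_kd_k\le12E(K+1)$, and $K(K+5)\ge(K+1)(K+2)$.
\end{proof}

\section{Counterexample for Segment Search}\label{sec:counter}
When $U_L^k$ is large and $v_L^k\ne0$, a step along the segment barely shrinks the current iterate. We force a mistake in the first iteration, and then keep $v_L^k$ nonzero for a long time. Matching pursuit over cones is known to stall for a related reason \cite{LTRJ}.

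Let $N\ge2^{14}$ be a power of two, and let $H$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$ (a normalized Hadamard matrix). Let $\one$ be the row $(1,1,1,1)$, and let $\oplus$ denote the block diagonal sum. Take
\begin{equation}\label{eq:instance}
Q=\mathbb R^{(N+1)\times(N+4)},\qquad\lambda_L=5,\qquad\lambda_S=1,\qquad M=4\cdot\one\oplus(5+\tfrac1N)H .
\end{equation}

\begin{theorem}\label{thm:counter}
For \eqref{eq:instance}, we have $t_L^\star=1$, $t_S^\star=12$ and $r_L^\star,r_S^\star\le60$. However the oracles break ties, FW-T with the segment search satisfies $\Delta_k\ge3$ for $1\le k\le N/100$.
\end{theorem}

For $N=2^{21}$ and $k=20000$, the right side of \eqref{eq:target} is at most $4(61^2+72^2)/20002<2$, so \eqref{eq:target} fails. Since $N$ is arbitrary, no change of the numerical constants can repair it.

\begin{proof}
\emph{Solution and level set.} Put $L^\star=0\oplus\frac1NH$, $S^\star=3\cdot\one\oplus0$ and $Y=M-L^\star-S^\star=\one\oplus5H$. Then $\ip{Y}{L^\star}=5\|L^\star\|_*$ and $\ip{Y}{S^\star}=\|S^\star\|_1$. Expanding the square shows that $f(L,S)-f(L^\star,S^\star)$ equals
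\[
\tfrac12\|L+S-L^\star-S^\star\|_F^2+\big(5\|L\|_*-\ip YL\big)+\big(\|S\|_1-\ip YS\big).
\]
Write $X=X_{\rm in}+X_{\rm out}$, where $X_{\rm in}$ retains only the upper left $1\times4$ block. If $Z=Z_{\rm in}$ and $\|Z\|_F\le1$, then $\|Y+3Z\|\le5$. Also $\|Y_{\rm in}\|_\infty=1$ and $\|Y_{\rm out}\|_\infty\le\frac12$. By duality of norms,
\begin{equation}\label{eq:growth}
f(L,S)-f(L^\star,S^\star)\ge\tfrac12\|L+S-L^\star-S^\star\|_F^2+3\|L_{\rm in}\|_F+\tfrac12\|S_{\rm out}\|_1 .
\end{equation}
So $(L^\star,S^\star)$ is the unique solution, with $t_L^\star=1$, $t_S^\star=12$ and $\rho^2=36+\frac1N$. On the level set, the left side of \eqref{eq:growth} is at most $\frac12\rho^2<19$. There we have $\|L+S\|_F\le2\rho<13$, $\|L_{\rm in}\|_F<7$ and $\|S_{\rm out}\|_F<38$. Since
\[
L=L_{\rm in}+(L+S)_{\rm out}-S_{\rm out},\qquad S=(L+S)_{\rm in}-L_{\rm in}+S_{\rm out},
\]
it follows that $r_L^\star,r_S^\star\le60$. By Lemma \ref{lem:descent}, $\|L^k\|_F\le60$ for all $k$. We also note that $U_L^k\ge g^\star/5\ge\|Y\|_F^2/10\ge5N/2$, and that $U_S^k\ge U_L^k$.

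\emph{First iteration.} Here $R^0=-M$ has operator norm $8>5$ and largest entry $4>1$ in magnitude. So $D_L^0=\frac12\one\oplus0$, and $D_S^0$ is a matrix unit in the first block. The search runs over $L=\ell\,\one\oplus0$ and $S=sD_S^0$, with $t_L=2\ell\in[0,U_L^0]$ and $t_S=s\in[0,U_S^0]$. Up to a constant, the objective is
\[
\tfrac32(\ell-4)^2+\tfrac12(\ell+s-4)^2+10\ell+s .
\]
Its unique minimizer $(\ell,s)=(1,2)$ is feasible, so $L^1=\one\oplus0$.

\emph{Later iterations.} We claim that for $1\le k\le N/100$,
\begin{equation}\label{eq:claim}
L^k=\ell_k\one\oplus X^k,\qquad\rank X^k<k,\qquad1\ge\ell_k\ge1-48(k-1)/N .
\end{equation}
This holds for $k=1$; assume it for some $k$ in this range. Because $\PQ$ is the identity, $S^k=\mathcal T_1[M-L^k]$. Thus $S^k=S'\oplus S''$ and $R^k=R'\oplus R''$ are block diagonal, and $\|R^k\|_\infty\le1$. In particular $\|R'\|\le2$.

An entry of $S''$ can be nonzero only where $|X^k_{ij}|>1-6/\sqrt N>\frac12$. As $\|X^k\|_F\le60$, there are at most $14400$ such entries. Hence $\rank(X^k+S'')\le N/100+14400<N$. Applying $R''=X^k+S''-(5+\frac1N)H$ to a unit null vector of $X^k+S''$ shows that $\|R''\|>5$.

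Consequently $v_L^k\ne0$, and $D_L^k$ is supported in the second block. The segment search gives $L^{k+1}=(1-\alpha)L^k+\alpha U_L^kD_L^k$ for some $\alpha\in[0,1]$, and
\[
\alpha U_L^k\le\|L^{k+1}\|_F+\|L^k\|_F\le120 .
\]
So $\alpha\le48/N$. Since $\ell_{k+1}=(1-\alpha)\ell_k$ and the rank grows by at most one, \eqref{eq:claim} follows for $k+1$.

Finally, \eqref{eq:claim} gives $\ell_k\ge\frac12$, and \eqref{eq:growth} gives $\Delta_k\ge3\|L^k_{\rm in}\|_F=6\ell_k\ge3$.
\end{proof}

\section{Discussion}\label{sec:disc}
The primal rate of FW-T follows from two uses of the optimality condition of its line search. The constant is determined by the comparison point that the search set contains. Segments contain the vertex, and this gives a bound in terms of the a priori radii. Triangles also contain the vertex rescaled to the size of the solution, and this removes the radii altogether. Theorem \ref{thm:counter} shows that they cannot be removed for segments.

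The correction is inexpensive. It turns a quadratic program in two scalars into one in four, and it requires no further singular vectors. We have not compared the two searches numerically, and we do not claim that the constants in Theorem \ref{thm:main} are optimal.

\end{document}
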